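# The Size of ReLU Generators with Prescribed Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative ReLU network maps a latent cube onto a subset of the data space, and the topology of this subset limits the data it can model. We determine how many neurons are needed to give this subset prescribed Betti numbers $b_1,\dots,b_K$ with $b_K>0$. The best general construction so far has size linear in the $b_k$. We show that the optimal size is $\Theta(K+\max_k \frac1k\log(1+b_k))$, with absolute constants, and that one hidden layer attains it. With a fixed latent dimension $m$ and $L$ hidden layers, the optimal width is $\Theta(\max_k b_k^{1/(mL(k+1))})$. We also prove that every generator with $s$ neurons, of any depth, can be replaced by one with a single hidden layer of $O(ms)$ neurons without changing the homotopy type of its range. Preserving the homeomorphism type can require exponentially many neurons.

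## 1 Introduction

Many generative models produce samples by passing a simple random vector through a neural network. The latent space is contractible, whereas data often lie near sets with loops and cavities. Every such feature has to be created by the network. It is therefore natural to ask how large a network must be in order to create them.

The usual measure of these features is the sequence of Betti numbers $\beta_k$, which count independent $k$-dimensional cycles. Khrulkov and Oseledets (2018) use homology to compare generated samples with real ones, and Naitzat et al. (2020) track the Betti numbers of the images of a data set under successive layers. Most theoretical work concerns *preimages* instead, namely the decision regions of classifiers (Bianchini and Scarselli, 2014; Ergen and Grillo, 2024). Those bounds do not apply to images, because distant parts of the input space can overlap in the output and enclose new holes.

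A ReLU network with *architecture* $(m,n_1,\dots,n_L,D)$, where $L\ge1$, computes a map
$$G=T_{L+1}\circ\sigma\circ T_L\circ\dots\circ\sigma\circ T_1\colon\mathbb R^m\to\mathbb R^D .$$
The $T_\ell$ are affine, $T_\ell$ has $n_\ell$ outputs for $\ell\le L$, and $\sigma$ takes positive parts coordinatewise. We call $m$ the *latent dimension*, $\sum_\ell n_\ell$ the *size* and $\max_\ell n_\ell$ the *width*. The weights are arbitrary real numbers.

**Definition 1.** The *range* of $G$ is $\mathcal R(G)=G([0,1]^m)$. A *Betti vector* is a tuple $b=(b_1,\dots,b_K)$ of nonnegative integers with $b_K>0$. The network *realizes* $b$ if $\beta_k(\mathcal R(G))=b_k$ for $1\le k\le K$ and all higher Betti numbers vanish.

The range is connected, so $\beta_0=1$. Beshkov (2026) proposed the Betti numbers of the output as a measure of expressivity. He showed that every Betti vector arises from a network with $K$ inputs and one hidden layer of $\sum_k(3k+2)b_k$ neurons. He also found much smaller networks for the special Betti vectors of products of spheres. This leaves the problem of finding the smallest network for a general $b$.

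### 1.1 Main Results

We solve this problem up to an absolute constant factor. Put
$$\lambda(b)=\max_{1\le k\le K}\frac{\log_2(1+b_k)}{k}.$$
The construction in Theorem 7 and the counting bound in Proposition 17 give the following.

**Corollary 2.** *For every Betti vector $b$, the least size $s^*(b)$ of a ReLU network realizing $b$ satisfies*
$$\max\{K,\ \lambda(b)/2\}\ \le\ s^*(b)\ \le\ \lambda(b)+14K+11 .$$
*The lower bound holds for every depth and latent dimension. The upper bound is attained with one hidden layer and $K+1$ outputs.*

The latent dimension of this network grows with $\lambda(b)$. In Theorem 12 we prescribe both the latent dimension and the depth. Put
$$\mu_{m,L}(b)=\max_{1\le k\le K}(1+b_k)^{1/(mL(k+1))}.$$

**Corollary 3.** *A Betti vector $b$ is realizable with latent dimension $m$ and $L$ hidden layers if and only if $K\le m$. In that case the least width $w^*_{m,L}(b)$ satisfies*
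$$\tfrac12\,\mu_{m,L}(b)\ \le\ w^*_{m,L}(b)\ \le\ Cm^5\mu_{m,L}(b),$$
*where $C$ is an absolute constant.*

In the setting of Beshkov's construction, $m=K$ and $L=1$, the optimal width for fixed $K$ is thus of order $\max_k b_k^{1/(K(k+1))}$.

According to Corollary 2, depth saves at most a constant factor for Betti numbers once the latent dimension is free. One might expect finer invariants, such as the fundamental group or the cohomology ring, to reveal an exponential benefit of depth. Theorem 15 rules this out for all homotopy invariants at once: a network of size $s$ can be flattened to one hidden layer of size $(3m+8)s+m$ with a homotopy equivalent range. Proposition 16 shows that no such statement holds for homeomorphism.

Finally, Corollary 19 gives a generator with $O(k)$ nonzero weights such that every ReLU classifier with a homotopy equivalent decision region has $\Omega(k^2)$ neurons.

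### 1.2 Related Work

#### 1.2.1 Topology and Neural Networks

The closest work is that of Beshkov (2026), described above. For decision regions, Bianchini and Scarselli (2014) compared shallow and deep networks through the sum of the Betti numbers. Ergen and Grillo (2024) bounded each Betti number of a ReLU decision region, replicating holes by folding and bounding their number by counting cells. We use one of their lemmas in Corollary 19.

Folding constructions go back to Montúfar et al. (2014) and Telgarsky (2016). Bailey and Telgarsky (2018) applied them to generative networks.

#### 1.2.2 Geometry of Projections

Gabrielov et al. (2004) bound the $k$-th Betti number of an image through fiber products with up to $k+1$ factors. The nerve argument in Proposition 17 is a standard elementary counterpart. Our contribution lies in the constructions that match it.

These constructions use several known ingredients. Minkowski sums of combs give the classical worst-case example for sums of nonconvex polygons (de Berg et al., 2008, Chapter 13). Encoding many alternatives with logarithmically many binary variables is common in integer programming (Vielma and Nemhauser, 2011). So is treating the activations of a network as free variables (Fischetti and Jo, 2018). Corollary 19 is analogous to the quadratic lower bound of Dobkin and Lipton (1978) for linear decision trees.

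### 1.3 Notation and Definitions

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\operatorname{clip}(a)=\min\{a_+,1\}$. Sums of sets are Minkowski sums. A *PL set* is a finite union of polytopes, and a *PL map* is a continuous map with finitely many affine pieces.

The symbol $\simeq$ denotes homotopy equivalence, and $\Sigma Z$ is the unreduced suspension of $Z$. Deformation retractions fix their target pointwise. We write $S(b)$ for the wedge with $b_k$ copies of the sphere $S^k$ for each $k\in[K]$. A network with $\mathcal R(G)\simeq S(b)$ realizes $b$.

An affine change of the input can be absorbed into the first layer. We may therefore use any parallelepiped as the latent space.

Sections 2 and 3 describe the constructions, and Section 4 proves the lower bound. Proofs not given there are in the appendix.

## 2 Upper Bounds

Both constructions start from the same observation. In $\mathbb R^k$, about $kN$ axis-parallel walls enclose $N^k$ cells. A generator only has to draw one wall at a time, so it pays for the walls and not for the cells.

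### 2.1 Free Latent Dimension

A wall can be selected by a few binary variables. We first show how to turn such a description into a network.

**Definition 4.** A set $Z\subseteq\mathbb R^D$ has a *$(p,q)$-description* if there are $M>0$, an integer $p'\ge p$ and affine functions $\ell_1,\dots,\ell_q$ such that
$$Z=\{y\in[-M,M]^D:\ \text{some } z\in\{0,1\}^p\times[0,1]^{p'-p}\text{ satisfies }\ell_i(y,z)\le0\text{ for all }i\}.$$

One hidden layer computes a nonnegative penalty that vanishes exactly at the feasible pairs $(y,z)$. If we output $y$ together with this penalty as a height, we obtain a contractible body that touches height zero precisely along $Z$. Adding a flat floor at height zero gives two contractible sets glued along $Z$, which is a model of $\Sigma Z$. The difficulty is to pass from the body to the floor, with one hidden layer, without filling the space between them.

**Lemma 5.** *If $Z\subseteq\mathbb R^D$ contains $0$ and has a $(p,q)$-description, then some network of architecture $(D+p'+1,\ p+q+4D+4,\ D+1)$ satisfies $\mathcal R(G)\simeq\Sigma Z$.*

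To obtain exactly $b_k$ holes in each degree, let $\rho=\lceil\lambda(b)\rceil$ and $N=2^\rho$. Then $b_k<N^k$, so we can write
$$b_k=\sum_{j=1}^k a_{kj}N^{j-1},\qquad a_{kj}\in\{0,\dots,N-1\}.$$
For the pairs $1\le j\le k\le K$, in any order, lay consecutive intervals $[u_{kj},v_{kj}]$ of length $a_{kj}$ on the real line, starting at $0$. Define
$$Q_{kj}=[u_{kj},v_{kj}]\times[0,N]^{j-1}\times[0,1]^{k-j}\times\{0\}^{K-k},$$
$$Z_b=\bigcup_{j\le k}\{y\in Q_{kj}:\ y_i\in\mathbb Z\text{ for some }i\le k\}.$$
The box $Q_{kj}$ contains $a_{kj}N^{j-1}$ open unit cubes of dimension $k$, and $Z_b$ consists of the walls around them.

**Lemma 6.** *The set $Z_b$ contains $0$, satisfies $\Sigma Z_b\simeq S(b)$, and has a $(4K+\rho,\ 6K+6)$-description with $p'=p$.*

The two lemmas together give our first construction.

**Theorem 7.** *For every Betti vector $b$ there is a network of architecture*
$$(5K+\lceil\lambda(b)\rceil+1,\ \ 14K+\lceil\lambda(b)\rceil+10,\ \ K+1)$$
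*with $\mathcal R(G)\simeq S(b)$.*

### 2.2 Fixed Latent Dimension

Now fix $m$ and $L$. We can no longer spend one latent coordinate on each binary digit. Instead, each coordinate traces a comb with many teeth, and the walls arise as sums of teeth.

**Definition 8.** A *loop of width $w$* is a map $\gamma\colon\mathbb R\to\mathbb R^D$ that vanishes outside $(0,1)$ and is computed with $L$ hidden layers of width at most $w$. Its *trace* is $\gamma(\mathbb R)$. A *$w$-block* is a sum of $m$ traces of loops of width $w$.

The *comb* with $q$ teeth is
$$C_q=\big([0,q-1]\times\{0\}\big)\cup\big(\{0,\dots,q-1\}\times[0,1]\big).$$
We call its horizontal segment the *base*. Folding the line in each layer multiplies the number of teeth.

**Lemma 9.** *There is an absolute constant $C_0$ such that, for integers $n\ge2$ and $1\le q\le n^L$, both $C_q$ and its translate $C_q-(0,1)$ are traces of loops of width $C_0n$.*

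Linear images of loops are loops. In particular, every segment starting at the origin is a trace. The next lemma combines several blocks without an additional layer or latent coordinate. The latent space is a thin tube around the diagonal, which visits the blocks one after another.

**Lemma 10.** *A union of $A$ many $w$-blocks is the range of a network with latent dimension $m$, $L$ hidden layers and width at most $Amw$.*

A sum of $m$ combs with parallel bases and suitably spaced teeth contains up to $n^{mL}$ parallel walls. It also contains unwanted points, which come from the bases. We confine these to the boundary of the grid and to two solid boxes outside it.

**Lemma 11.** *Let $1\le k\le m$ and $n\ge2$, and let $a$ be a product of $m(k+1)$ integers from $[n^L]$. Then some union of $2k+4$ many $C_0n$-blocks in $\mathbb R^{k+1}$ is homotopy equivalent to a wedge of $a$ copies of $S^k$.*

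Expanding each $b_k$ in base $n^L$ gives the second construction.

**Theorem 12.** *If $K\le m$, there is a network with latent dimension $m$, $L$ hidden layers and width at most $Cm^5\mu_{m,L}(b)$ such that $\mathcal R(G)\simeq S(b)$. Here $C$ is an absolute constant.*

## 3 Flattening a Deep Generator

We now turn from wedges of spheres to arbitrary ranges. Let $G$ have latent dimension $m$ and $s$ hidden neurons, numbered layer by layer. The shallow network will receive a guess $h$ for all activations of $G$ as part of its latent input.

Let $H>0$ bound the activations of $G$ on the cube, and put $\Omega=[0,1]^m\times[0,H]^s$. Let $a_j(x,h)$ be the preactivation of neuron $j$, viewed as an affine function of $x$ and $h_1,\dots,h_{j-1}$. Let $y(h)$ be the affine output. The errors of the guess are
$$r_j(x,h)=h_j-a_j(x,h)_+=\min\{h_j,\ h_j-a_j(x,h)\}.$$
The pair $(x,r)$ determines $h$ recursively. In particular, $r=0$ holds exactly when the guess is correct, and then $y(h)=G(x)$.

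A classifier could simply reject wrong guesses. A generator has to output something for them, and those outputs may fill holes or create new ones. We prevent this by forcing the output to reveal $x$ whenever an error is noticeable. Such outputs cannot collide with one another.

To this end, introduce levels $\theta=(\theta_j^+,\theta_j^-)_{j\in[s]}\in[0,1]^{2s}$ and define
$$\Phi(x,h,\theta)=\big(r(x,h),\ \theta,\ \xi,\ y(h)\big),\qquad \xi_i=\sum_{j=1}^s\big(\min\{x_i,\theta_j^+\}+\min\{x_i,\theta_j^-\}\big).$$
The vector $\xi\in\mathbb R^m$ vanishes when $\theta=0$. If some level equals $1$, then $(\theta,\xi)$ determines $x$. For $\varepsilon>0$ let
$$P_\varepsilon=\{(x,h,\theta)\in\Omega\times[0,1]^{2s}:\ \theta_j^\pm\ge\operatorname{clip}(\pm r_j/\varepsilon)\text{ for all }j\}.$$
The definition of $\Phi(P_\varepsilon)$ nests several nonlinearities. Nevertheless, it can be parametrized with a single hidden layer.

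**Lemma 13.** *For every $\varepsilon>0$, the set $\Phi(P_\varepsilon)$ is the range of a network of architecture $(m+3s,\ (3m+8)s+m,\ m+3s+D)$.*

**Lemma 14.** *For all sufficiently small $\varepsilon>0$, the set $\Phi(P_\varepsilon)$ deformation retracts onto $\{0\}\times\mathcal R(G)$.*

Combining them, we obtain the following theorem.

**Theorem 15.** *For every ReLU network $G$ of latent dimension $m$ and size $s$, there is a network with one hidden layer of $(3m+8)s+m$ neurons whose range deformation retracts onto a copy of $\mathcal R(G)$.*

This construction raises the dimension of the range. The next result shows that it has to.

**Proposition 16.** *If a network with one hidden layer of $n$ neurons has a one-dimensional range, then this range satisfies $\beta_1\le\binom{3n}{2}$, whatever the latent dimension. Consequently, for every $L$ there is a network of size $O(L)$ such that every network with one hidden layer and a homeomorphic range has at least $2^L/3$ neurons.*

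## 4 Lower Bound

The range is a union of convex sets, one for each linear region. Its $k$-th Betti number is therefore at most the number of ways to choose $k+1$ regions.

**Proposition 17.** *Let $G$ have architecture $(m,n_1,\dots,n_L,D)$, and put $R=\prod_{\ell}\min\{2^{n_\ell},(n_\ell+1)^m\}$. Then*
$$1+\beta_k(\mathcal R(G))\le R^{k+1}\qquad\text{for all }k\ge1 .$$
*Moreover, $\beta_k(\mathcal R(G))=0$ for $k>\min\{m,n_L\}$.*

*Proof.* Any $n$ hyperplanes cut an $m$-dimensional convex set into at most $\sum_{i\le m}\binom ni\le\min\{2^n,(n+1)^m\}$ full-dimensional pieces. By induction over the layers, the cube is a union of at most $R$ polytopes on each of which $G$ is affine.

Hence $\mathcal R(G)$ is a union of at most $R$ polytopes of dimension at most $\min\{m,n_L\}$. This gives the second claim. The nerve of these polytopes has at most $\binom R{k+1}<R^{k+1}$ simplices of dimension $k$. The nerve theorem, (T1) in Appendix A, gives the first claim. ∎

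If $G$ realizes $b$ and has size $s$, it follows that $s\ge K$ and
$$s\ge\frac{\log_2(1+b_k)}{k+1}\ge\frac{\log_2(1+b_k)}{2k}\qquad\text{for all }k\in[K].$$
With Theorem 7, this proves Corollary 2.

If $G$ has width $w$, it follows that $m\ge K$ and $2w\ge w+1\ge\mu_{m,L}(b)$. With Theorem 12, this proves Corollary 3.

## 5 Extensions of the Results

**Arbitrary homotopy types.** Every connected finite complex is the range of some deep network. Theorem 15 therefore extends the universality of one hidden layer from wedges and products of spheres to all such complexes.

**Corollary 18.** *Every connected finite simplicial complex is homotopy equivalent to the range of a network with one hidden layer.*

**Generation versus classification.** The Betti numbers of a range can be exponential in the square of the size. Those of a decision region are at most exponential in the size itself. This separates the two tasks without any restriction on depth or weights.

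**Corollary 19.** *For every $k\ge1$ there is a network $G$ with one hidden layer, $O(k)$ neurons and $O(k)$ nonzero weights such that the following holds. Every ReLU network $F\colon\mathbb R^d\to\mathbb R$ with $F^{-1}((-\infty,0])\simeq\mathcal R(G)$ has size at least $k\log_3(2^k-1)-1$.*

**Unbounded latent spaces.** For Gaussian noise, the relevant set is $G(\mathbb R^m)$. The proof of Proposition 17 applies to it with polyhedra in place of polytopes. Conversely, an initial layer of $2m$ neurons clips $\mathbb R^m$ onto the cube. The optimal size is therefore again $\Theta(K+\lambda(b))$, and two hidden layers attain it.

## 6 Conclusion, Limitations and Outlook

We have determined the size needed to generate any Betti vector up to an absolute constant, and the width needed at a given depth up to a factor depending only on the latent dimension. Depth and latent dimension enter the width exponent through their product. When the latent dimension is free, depth saves at most a factor $O(m)$ for any homotopy type, although it can save an exponential factor for a homeomorphism type.

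Our results concern the exact range of a network with unrestricted weights. In Theorems 7 and 15, the relevant parts of the range may receive very little probability under a uniform latent distribution. It would be useful to know the optimal size when every hole must be detectable from a sample of moderate size.

Two further questions remain. We do not know whether the factor $m$ in Theorem 15 is necessary. We also do not know whether Proposition 16 has an analogue for every fixed depth.

## Appendix A. Mathematical Background

We use the following standard facts.

- **(T1)** A finite union of convex polyhedra is homotopy equivalent to its nerve, the simplicial complex of subfamilies with a common point (Björner, 1995, Section 10).
- **(T2)** Images of PL sets under PL maps are PL sets, and so are subsets defined by finitely many weak PL inequalities. A PL set can be triangulated so that finitely many given PL subsets are subcomplexes and finitely many given PL functions are affine on each simplex (Rourke and Sanderson, 1972, Chapter 2).
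- **(T3)** Let $Z$ be a nonempty subcomplex of a finite CW complex $X$. If $Z$ is contractible, then $X\simeq X/Z$. If $X$ is contractible, then $X/Z\simeq\Sigma Z$. If both are contractible, then $X$ deformation retracts onto $Z$ (Hatcher, 2002, Chapter 0).
- **(T4)** Let $\Phi\colon P\to Y$ be a continuous surjection of compact Hausdorff spaces. A homotopy of $P$ that maps fibers of $\Phi$ into fibers at all times induces a homotopy of $Y$, because $\Phi\times\mathrm{id}_{[0,1]}$ is a quotient map.

We also need a variant of the usual retraction of a simplicial neighborhood.

**Lemma 20.** *Let $W$ be a PL set with PL maps $r\colon W\to\mathbb R^s$ and $\theta\colon W\to[0,1]^{2s}$. For $\varepsilon\ge0$ put*
$$W_\varepsilon=\{p\in W:\ \pm r_j(p)\le\varepsilon\,\theta_j^\pm(p)\text{ for all }j\}.$$
*For all sufficiently small $\varepsilon$, the set $W_\varepsilon$ deformation retracts onto $W_0=\{r=0\}$.*

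*Proof.* Triangulate $W$ so that $r$, $\theta$ and $\|r\|_1$ are affine on each simplex. Call a vertex *exact* if $r$ vanishes there. Since $\|r\|_1\ge0$, the set $W_0$ is the union of the simplices whose vertices are all exact.

Choose $\varepsilon$ with $s\varepsilon<\|r(v)\|_1$ for every vertex $v$ that is not exact. A point $p\in W_\varepsilon$ has $\|r(p)\|_1\le s\varepsilon$, so it has positive barycentric weight on some exact vertex. Delete its weights on the other vertices and renormalize. This gives a point $p_0\in W_0$ of the same simplex, which depends continuously on $p$ and equals $p$ if $p\in W_0$.

The inequalities defining $W_\varepsilon$ are affine on this simplex and hold at both $p$ and $p_0$. The straight-line homotopy from $p$ to $p_0$ therefore stays in $W_\varepsilon$. ∎

## Appendix B. Upper Bounds

### B.1 Proof of Lemma 5

Rescale so that $M=1$, and put $B=[-1,1]^D$. On $B\times[0,1]^{p'}$ define
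$$\pi(y,z)=\sum_{i=1}^q\ell_i(y,z)_+ +\Big(\sum_{j=1}^pz_j\Big)_+-\sum_{j=1}^p(2z_j-1)_+ .$$
The last two terms add up to $\sum_{j\le p}\min\{z_j,1-z_j\}$. Hence $\varphi(y)=\min_z\pi(y,z)$ is nonnegative and has zero set $Z$. Since $\pi$ is Lipschitz, $\varphi$ is $\Lambda$-Lipschitz in the maximum norm for some $\Lambda$.

By positive homogeneity we can write $\pi=\sum_{\nu=1}^{p+q+1}w_\nu(a_\nu)_+$, where the affine functions $a_\nu$ are at most $1$ on the domain. Put $\kappa=\Lambda+\sum_\nu|w_\nu|$. For $t\ge0$ define
$$S_t(y)_i=(y_i-t)_+-(-y_i-t)_+,\qquad \eta(t)=t_+-2(t-1)_++(t-2)_+ .$$
For $y\in B$ we have $S_t(y)\in B$, $S_0(y)=y$ and $\|S_t(y)-y\|_\infty\le t$. Moreover, $S_t(y)=0$ for $t\ge1$.

On the box $B\times[0,1]^{p'}\times[0,3]$ let
$$G(y,z,t)=\Big(S_t(y)+S_{3-t}(y),\ \ \sum_\nu w_\nu\big(a_\nu(y,z)-t\big)_++\kappa\,\eta(t)\Big).$$
This uses one hidden layer of $4D+(p+q+1)+3$ neurons. We call the last output the *height*.

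For $t\in[2,3]$ the output is $(S_{3-t}(y),0)$, so this part of the range is $B\times\{0\}$.

Let $A$ be the part of the range with $t\in[0,2]$. There the first component is $S_t(y)$. If $t\le1$, the height is at least
$$\pi(y,z)-t\sum_\nu|w_\nu|+\kappa t\ \ge\ \varphi(y)+\Lambda t\ \ge\ \varphi(S_t(y)).$$
If $1\le t\le2$, the first component is $0$ and the height is $\kappa\eta(t)\ge0=\varphi(0)$. Thus $A$ lies on or above the graph $\Gamma$ of $\varphi$. Taking $t=0$ shows that $\Gamma\subseteq A$.

Fix $y'\in B$. The equation $S_t(y)_i=y_i'$ means
$$y_i-t=y_i'\ \text{ if }y_i'>0,\qquad y_i+t=y_i'\ \text{ if }y_i'<0,\qquad |y_i|\le t\ \text{ if }y'_i=0 .$$
The latent points with $t\le2$ and $S_t(y)=y'$ therefore form a convex set. Consequently the heights of $A$ over $y'$ form an interval, whose lower endpoint is $\varphi(y')$.

It follows that $(y,h)\mapsto\big(y,\ h-\tau(h-\varphi(y))_+\big)$, for $\tau\in[0,1]$, deformation retracts the range onto $\Gamma\cup(B\times\{0\})$. This space consists of two copies of $B$ glued along the PL set $Z$. Collapsing one copy and using (T3) twice gives $\mathcal R(G)\simeq B/Z\simeq\Sigma Z$. ∎

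### B.2 Proof of Lemma 6

The first box contains the origin, so $0\in Z_b$.

**Homotopy type.** The set $X=\bigcup Q_{kj}$ is contractible, since scaling the coordinates $y_2,\dots,y_K$ to zero retracts it onto an interval. Suppose a point of $Q_{kj}$ has no integer among its first $k$ coordinates. Then $y_1\notin\mathbb Z$, so the point lies in no other box.

Hence $X\setminus Z_b$ is a disjoint union of open unit cubes with boundaries in $Z_b$. Exactly $\sum_ja_{kj}N^{j-1}=b_k$ of them have dimension $k$. Therefore $X/Z_b\cong S(b)$, and (T3) gives $\Sigma Z_b\simeq S(b)$.

**Description.** Put $M=2^{K+\rho}$. There are $K(K+1)/2<2^K$ intervals, each shorter than $N$, so $X\subseteq[0,M)^K$. Use binary variables $e,f,g\in\{0,1\}^K$ and $c_0,\dots,c_{K+\rho-1}$. For $y\in[-M,M]^K$ impose
$$\sum_ke_k=\sum_jf_j=\sum_ig_i=1,\qquad \sum_jjf_j\le\sum_kke_k,\qquad\sum_iig_i\le\sum_kke_k, \tag{1}$$
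$$\sum_{j\le k}u_{kj}f_j-2M(1-e_k)\le y_1\le\sum_{j\le k}v_{kj}f_j+2M(1-e_k)\qquad(k\in[K]), \tag{2}$$
$$0\le y_i\le\sum_{k\ge i}e_k+(N-1)\sum_{j\ge i}f_j\qquad(2\le i\le K), \tag{3}$$
$$\Big|y_i-\sum_l2^lc_l\Big|\le2M(1-g_i)\qquad(i\in[K]). \tag{4}$$

By (1), the vectors $e,f,g$ select indices $k,j,i$ with $j\le k$ and $i\le k$. The constraints in (2) and (4) for unselected indices hold automatically. The remaining constraints in (2) and (3) say that $y\in Q_{kj}$. Given this, (4) can be satisfied exactly when $y_i$ is an integer.

The system thus describes $Z_b$. It has $4K+\rho$ binary variables and $8+2K+(2K-2)+2K=6K+6$ inequalities. ∎

### B.3 Proof of Lemma 9

Let $\omega(t)=\operatorname{dist}(t,2\mathbb Z)$ and $\bar t=\min\{t_+,2q-1\}$. Define
$$\gamma(t)=\Big(\tfrac12\big(\bar t-\omega(\bar t)\big)-(q-1)\operatorname{clip}(t-2q+1),\ \ \big(1-2\omega(\bar t-\tfrac12)\big)_+\Big).$$
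On $[2i,2i+1]$, for $0\le i<q$, this curve runs up and down the tooth at position $i$. Between these intervals it moves along the base. On $[2q-1,2q]$ it returns along the base to the origin. So its image is $C_q$, and it vanishes outside $(0,2q)$.

Adding $\operatorname{clip}(t-2q)-\operatorname{clip}(t+1)$ to the second coordinate gives a curve with image $C_q-(0,1)$ that vanishes outside $(-1,2q+1)$. An affine change of $t$ moves this interval to $(0,1)$.

It remains to bound the width. Since $\omega(t)\equiv\pm t\pmod 2$, we have $\omega(n\,\omega(t))=\omega(nt)$. For $c\in\{0,\frac12\}$, the function $\omega(\bar t-c)$ is therefore the composition of
$$t\mapsto\omega\big((\bar t-c)/n^{L-1}\big)$$
with $L-1$ copies of the map $\zeta\mapsto\omega(n\zeta)$ on $[0,1]$.

As $q\le n^L$, each of these $L$ univariate maps has $O(n)$ affine pieces. This remains true if the last map is followed by $\zeta\mapsto(1-2\zeta)_+$. Each map is thus computed by one hidden layer of $O(n)$ neurons. The terms $\bar t$ and $\operatorname{clip}(\cdot)$ need $O(1)$ neurons in the first layer. They are nonnegative, so each passes through every later layer with one neuron. ∎

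### B.4 Proof of Lemma 10

Let block $\alpha\in[A]$ be the sum of the traces of $\gamma_{\alpha,1},\dots,\gamma_{\alpha,m}$. On the parallelepiped
$$P=\{x\in\mathbb R^m:\ 0\le x_1\le3A+1,\ \ |x_j-x_1|\le1\text{ for }j\ge2\}$$
define $G(x)=\sum_{\alpha,j}\gamma_{\alpha,j}(x_j-3\alpha)$. This network has the stated depth and width.

The term $(\alpha,j)$ vanishes unless $3\alpha<x_j<3\alpha+1$. Any two coordinates of a point of $P$ differ by at most $2$, so all nonzero terms have the same $\alpha$. Hence $G(x)$ lies in one of the blocks. Conversely, $P$ contains the cube $[3\alpha,3\alpha+1]^m$, which $G$ maps onto block $\alpha$. ∎

### B.5 Proof of Lemma 11

Index the coordinates of $\mathbb R^{k+1}$ by $0,\dots,k$, with unit vectors $e_i$. Write $a=N_0\cdots N_k$, where each $N_i$ is a product of $m$ integers from $[n^L]$. Put
$$Q=\prod_{i=0}^k[0,N_i],\qquad Y=\{y\in Q:\ y_i\in\mathbb Z\text{ for some }i\}.$$
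The set $Y$ is the $k$-skeleton of a contractible $(k+1)$-dimensional complex with $a$ top cells. It is therefore $(k-1)$-connected with $H_k(Y)=\mathbb Z^a$, and so is homotopy equivalent to a wedge of $a$ copies of $S^k$.

For $l\in\{0,1\}$, let $E_l$ be the box obtained from $Q$ by replacing its $l$-th factor with $[-(m-k)N_l,0]$. It is a sum of $k+1$ segments from the origin if $k<m$, and of $k$ such segments if $k=m$. In both cases it is a block. Shrinking negative coordinates to zero deformation retracts
$$Y'=Y\cup E_0\cup E_1$$
onto $Y$. It now suffices to cover $Y$ by $2(k+1)$ blocks contained in $Y'$.

Fix an axis $i$, and list the other axes as $i_1,\dots,i_k$ with $i_1\in\{0,1\}$. Let $q_1,\dots,q_m\in[n^L]$ and positive integers $d_1,\dots,d_m$ be such that
$$T=\sum_{j=1}^m\{0,d_j,\dots,(q_j-1)d_j\}\subseteq[0,N_i].$$
Let $V$ be the block formed by the following $m$ traces:

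- for $j\le k$, the image of $C_{q_j}$ under $(u,h)\mapsto ud_je_i+hN_{i_j}e_{i_j}$;
- for $j>k$, the image of $C_{q_j}-(0,1)$ under $(u,h)\mapsto ud_je_i+hN_{i_1}e_{i_1}$.

Choosing every summand on a tooth, and those with $j>k$ at the tips, shows that $V\supseteq\{y\in Q:y_i\in T\}$.

To see that $V\subseteq Y'$, let $y\in V$. Every coordinate other than $y_{i_1}$ lies in the corresponding factor of $Q$, and $-(m-k)N_{i_1}\le y_{i_1}\le N_{i_1}$.

**Case 1: $y_{i_1}\le0$.** Then $y\in E_{i_1}$.

**Case 2: $y_{i_1}>0$.** Then $y\in Q$. No summand with $j=1$ or $j>k$ lies on its base, since that would force $y_{i_1}\le0$. If a summand with $2\le j\le k$ lies on its base, then $y_{i_j}=0$. Otherwise all summands lie on teeth, and $y_i\in T\subseteq\mathbb Z$. Either way $y\in Y$.

We use this construction twice for each axis $i$. First let $q_1,\dots,q_m$ be the factors of $N_i$ and $d_j=q_1\cdots q_{j-1}$, which gives $T=\{0,\dots,N_i-1\}$. Then let $q_1=2$, $d_1=N_i$ and $q_j=d_j=1$ for $j>1$, which gives $T=\{0,N_i\}$. These $2(k+1)$ blocks cover $Y$. ∎

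### B.6 Proof of Theorem 12

Let $n=\lceil\mu_{m,L}(b)\rceil$. Since $\mu_{m,L}(b)>1$, we have $2\le n\le2\mu_{m,L}(b)$. Moreover, $b_k<(n^L)^{m(k+1)}$ for all $k$. The expansion of $b_k$ in base $n^L$ thus has at most $m(k+1)$ nonzero terms, and each is a product of $m(k+1)$ integers from $[n^L]$.

Apply Lemma 11 to every term, and place the resulting sets in mutually orthogonal coordinate subspaces. They meet exactly in the origin, so their union is homotopy equivalent to $S(b)$. It consists of at most $\sum_{k\le m}m(k+1)(2k+4)=O(m^4)$ blocks. By Lemma 10 it is the range of a network of width $O(m^5n)$. ∎

## Appendix C. Flattening

### C.1 Proof of Lemma 13

Put $u_j=h_j/\varepsilon$ and $v_j=(h_j-a_j)/\varepsilon$. These functions are affine, $u_j\ge0$, and $\min\{u_j,v_j\}=r_j/\varepsilon$. Let $U$ bound all $|u_j|$ and $|v_j|$ on $\Omega$, and put $\kappa=2U+2$.

The latent variables are $(x,h)\in\Omega$ and $t_j^+,t_j^-\in[0,1]$ for $j\in[s]$. Define the affine functions
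$$\alpha_j=u_j+\kappa t_j^+,\qquad\alpha'_j=v_j+\kappa(1-t_j^+),\qquad\alpha_j''=-v_j+\kappa t_j^-,$$
and set
$$\theta_j^+=\operatorname{clip}(\min\{\alpha_j,\alpha_j'\}),\qquad\theta_j^-=\operatorname{clip}(\alpha_j'').$$

**The parametrization covers exactly $P_\varepsilon$.** Fix $(x,h)$. The quantity $\min\{\alpha_j,\alpha'_j\}$ is always at least $r_j/\varepsilon$. It equals $u_j$ at $t_j^+=0$, equals $v_j$ at $t_j^+=1$, and is at least $1$ at $t_j^+=\frac12$. By continuity, $\theta_j^+$ takes exactly the values in $[\operatorname{clip}(r_j/\varepsilon),1]$.

Likewise, $\theta_j^-$ takes exactly the values in $[\operatorname{clip}(-v_j),1]$. Since $u_j\ge0$, we have $\operatorname{clip}(-v_j)=\operatorname{clip}(-r_j/\varepsilon)$. The variables $t_j^\pm$ vary independently, so $(x,h,\theta)$ ranges over $P_\varepsilon$.

**One hidden layer computes the output.** Since $\alpha_j+\alpha_j'\ge2$, at most one of $\alpha_j,\alpha_j'$ is smaller than $1$. For every $c\in[0,1]$ it follows that
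$$\min\{c,\theta_j^+\}=c-(c-\alpha_j)_+-(c-\alpha_j')_++(-\alpha_j)_++(-\alpha'_j)_+,$$
$$\min\{c,\theta_j^-\}=(\alpha_j'')_+-(\alpha_j''-c)_+ .$$
Taking $c=1$ gives $\theta$, and taking $c=x_1,\dots,x_m$ gives $\xi$. For each $j$, the first identity uses $2(m+1)+2$ neurons and the second uses $m+2$.

The two neurons $(h_j)_+$ and $(a_j)_+$ for each $j$ give $r$ and $y(h)$. Another $m$ neurons pass on $x$. The total is $(3m+8)s+m$. ∎

### C.2 Proof of Lemma 14

Let $W=\Omega\times[0,1]^{2s}$ and $W'=\Phi(W)$. Both are PL sets that do not depend on $\varepsilon$, and both carry the PL maps $r$ and $\theta$. Choose $\varepsilon>0$ so small that Lemma 20 applies to both. Since $\Phi$ preserves $r$ and $\theta$, we have $\Phi(W_\varepsilon)=W'_\varepsilon$ and $\Phi(W_0)=W_0'$. The definitions also give
$$W_\varepsilon=\{p\in P_\varepsilon:\ \|r(p)\|_\infty\le\varepsilon\}.$$

**Step 1: from $\Phi(P_\varepsilon)$ to $W'_\varepsilon$.** Raising all levels to $1$ deformation retracts $P_\varepsilon$ onto a copy of the box $\Omega$, so $P_\varepsilon$ is contractible. The set $W_0$ is homeomorphic to $[0,1]^{m+2s}$, because there $h$ is a continuous function of $x$. By Lemma 20, $W_\varepsilon$ is contractible as well. By (T3), $P_\varepsilon$ deformation retracts onto $W_\varepsilon$.

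Let $p=(x,h,\theta)\in P_\varepsilon\setminus W_\varepsilon$. Some $|r_j|$ exceeds $\varepsilon$, so some level equals $1$. For this $\theta$, each $\xi_i$ is a strictly increasing function of $x_i\in[0,1]$. Thus $\Phi(p)$ determines $x$, and $(x,r)$ determines $h$. The fiber of $\Phi$ through $p$ is therefore a single point.

All other fibers lie in $W_\varepsilon$, which the deformation retraction fixes pointwise. By (T4), it induces a deformation retraction of $\Phi(P_\varepsilon)$ onto $W'_\varepsilon$.

**Step 2: from $W'_\varepsilon$ to $W_0'$.** This is Lemma 20 applied to $W'$.

**Step 3: from $W_0'$ to $\{0\}\times\mathcal R(G)$.** On $W_0$ consider the homotopy $\theta\mapsto(1-\tau)\theta$. Let $\bar\theta$ be the largest level. As a function of $x_i$, the value $\xi_i$ is strictly increasing on $[0,\bar\theta]$ and constant afterwards. Hence $(\theta,\xi)$ determines every $\min\{x_i,\bar\theta\}$.

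These numbers and $\theta$ determine $\xi$ at every time $\tau$, while $r$ and $y$ do not change. The homotopy therefore maps fibers into fibers. By (T4), it induces a deformation retraction of $W_0'$ onto its subset with $\theta=0$. On this subset $r$, $\theta$ and $\xi$ vanish and $y=G(x)$, so it equals $\{0\}\times\mathcal R(G)$. ∎

### C.3 Proof of Proposition 16

Merge neurons that have the same zero hyperplane, and absorb into an affine term those that are affine on the cube. On the cube we then have
$$G(x)=Ax+c+\sum_{j=1}^{n'}v_j(w_j^\top x+c_j)_+,\qquad n'\le n,$$
where $v_j\ne0$ and the hyperplanes $H_j=\{w_j^\top x+c_j=0\}$ are distinct and meet the interior of the cube. If $n'=0$, the range is convex. So assume $n'\ge1$.

The hyperplanes cut the cube into full-dimensional cells. Since the range is one-dimensional, the Jacobian on each cell has rank at most one. Suppose a cell has Jacobian $vw^\top\ne0$ and a facet in $H_j$. The cell across that facet has Jacobian $vw^\top\pm v_jw_j^\top$. This matrix has rank at most one only if
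$$v\parallel v_j\quad\text{or}\quad w\parallel w_j. \tag{5}$$

In both cases, and also when the Jacobian is zero, the derivatives of $G$ along the facet lie in $\mathbb Rv_j$. Such facets cover the convex set $H_j\cap[0,1]^m$. Its image therefore lies in a single line $\Lambda_j$ with direction $v_j$.

Every cell has a facet in some $H_j$. If its Jacobian is zero, or if $v\parallel v_j$ for one such $j$, the cell is mapped into $\Lambda_j$. Otherwise (5) shows that all its facets inside the cube are parallel. The cell is then the intersection of the cube with a slab or half-space bounded by some $H_j$. There is at most one such cell on each side of each $H_j$, hence at most $2n$ in total, and each is mapped onto a segment.

The range is thus contained in a union of at most $3n$ segments. By (T1), this union has $\beta_1\le\binom{3n}2$. The range is a subgraph of it after subdivision, so it satisfies the same bound.

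For the last claim, apply Theorem 12 with $m=K=1$ and $b_1=4^L-1$. Then $\mu_{1,L}(b)=2$, so the network has size $O(L)$. Its range is a graph with $\beta_1=4^L-1$. A homeomorphic range is also one-dimensional, and $\binom{3n}2\ge4^L-1$ forces $n\ge2^L/3$. ∎

## Appendix D. Extensions

### D.1 Proof of Corollary 18

Realize the complex $X$ in some $\mathbb R^D$, and let $m=\max\{1,\dim X\}$. For every simplex $\Delta$ and vertex $v$ of $\Delta$ there is a PL surjection $[0,1]^m\to\Delta$ that equals $v$ on the boundary. To construct it, take a triangulation of the cube with an $m$-simplex disjoint from the boundary. Map the vertices of this simplex onto those of $\Delta$, map all other vertices to $v$, and extend linearly.

Choose a walk through all vertices of $X$, and traverse each of its edges by a map of the cube that is affine in $x_1$ and ignores the other coordinates. Place these maps consecutively along the first axis, inserting one of the above surjections for each simplex when the walk visits a vertex of it. The result is a PL surjection from a box onto $X$.

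Extend this map to $\mathbb R^m$ by clipping the coordinates. Every PL map on $\mathbb R^m$ is computed by a ReLU network (Arora et al., 2018), so Theorem 15 applies. ∎

### D.2 Proof of Corollary 19

Let $N=2^k-1$ and $Z=\{y\in[0,N]^k:\ y_i\in\mathbb Z\text{ for some }i\}$. With $g,c\in\{0,1\}^k$ and $z\in[0,1]$, this subset of $[-N,N]^k$ is described by
$$y_i\ge0,\qquad\sum_ig_i=1,\qquad Nz=\sum_{l=1}^{k}2^{l-1}c_l,\qquad|y_i-Nz|\le N(1-g_i).$$
The system has $O(k)$ nonzero coefficients. The network of Appendix B.1 therefore has $O(k)$ neurons and $O(k)$ nonzero weights. Its range is homotopy equivalent to $\Sigma Z\simeq[0,N]^k/Z$, which has $\beta_k=N^k$.

Now let $F$ have size $S$. The signs of its $S$ preactivations and of its output divide $\mathbb R^d$ into the cells of a polyhedral complex (Grigsby and Lindsey, 2022). This complex has at most $3^{S+1}$ cells, and the decision region is the support of a subcomplex.

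Ergen and Grillo (2024, Appendix D) show that a subcomplex of a finite polyhedral complex covering $\mathbb R^d$ is homotopy equivalent to a CW complex with at most as many cells. Every Betti number of the decision region is thus at most $3^{S+1}$. If the region is homotopy equivalent to $\mathcal R(G)$, then $3^{S+1}\ge(2^k-1)^k$, as claimed. ∎
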